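# On Well-Behaved Adversarial Losses under Regularization: Exact Conditions via Transition Costs and a Dichotomy for Networks of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial loss is well-behaved if the data distribution is its unique minimizer. Dong & Yang (2019) gave necessary conditions, and different sufficient conditions, for this property, assuming an arbitrary and unregularized discriminator. In this paper, we study two questions: 1) Exactly which output activation functions remain well-behaved under a Lipschitz constraint or a gradient penalty? 2) Does the answer change when the size of the discriminator is fixed? For the first question, we give one explicit condition that is both necessary and sufficient. It needs neither smoothness nor concavity, and it covers the coupled, local, one-side, two-side, R₁ and R₂ penalties. It follows from a bound on the Wasserstein distance in terms of the excess loss, which we prove to be optimal up to a factor independent of the activation functions and of the regularization strength. For the second question, we find that the answer changes for standard losses. Under a two-side penalty, a symmetric concave loss can be well-behaved with a ReLU architecture of fixed size if and only if it is affine and nonconstant near zero. The hinge and Wasserstein losses pass this test. For the classic and least squares losses, some wrong model distribution has a strictly smaller loss than the data distribution itself, however large the architecture is.

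## 1 Introduction

A generative adversarial network (Goodfellow et al., 2014) measures the discrepancy between a data distribution $P$ and a model distribution $Q$ by maximizing $\mathbb E_P[f(D)]+\mathbb E_Q[g(D)]$ over discriminators $D$. Dong & Yang (2019) asked which output activation functions $f,g$ make $Q=P$ the unique minimizer of this quantity. With $\psi(\gamma)=\sup_y[\gamma f(y)+(1-\gamma)g(y)]$, they proved that it is necessary that $\psi(\gamma)+\psi(1-\gamma)>2\psi(\frac12)$ for $\gamma\ne\frac12$. They also proved that it is sufficient that $\psi$ have a unique minimum at $\frac12$.

These two conditions do not coincide. More importantly, both assume that $D$ is arbitrary and unpenalized. This excludes neural networks and thirteen of the fourteen regularization approaches in their experiments. We therefore consider the following questions.

**Question 1.** *Given a regularization approach, exactly which output activation functions form a well-behaved adversarial loss?*

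**Question 2.** *Is the answer the same for a discriminator of fixed size?*

For Question 1, we summarize a regularization approach by a scalar function $\sigma$, the price of moving the output of the discriminator through a given level. From $f$, $g$ and $\sigma$ we build an explicit function $\omega$. The loss is well-behaved if and only if $\omega(0)=0$ (Theorem 1). Moreover, $\omega(\delta)$ determines, up to a constant factor, the largest Wasserstein distance compatible with excess loss $\delta$ (Theorem 2). No condition on $\psi$ can do this: we exhibit a loss with the same $\psi$ as the hinge loss that fails under all thirteen regularizers.

For Question 2, the answer is no. With discriminators of unbounded size, the one-side and two-side quadratic penalties have the same $\omega$. With a fixed ReLU architecture and a two-side penalty, the classic and least squares losses need not even be minimized at the data distribution. The Wasserstein, hinge, absolute and asymmetric losses remain well-behaved at an explicit width (Theorems 3 and 4). For symmetric concave losses, this yields another exact condition (Theorem 5).

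## 2 Related Work

For an unrestricted discriminator, an adversarial loss is an $f$-divergence up to a constant (Nguyen et al., 2009; Reid & Williamson, 2011). Such a divergence separates distributions when its generator is strictly convex at one (Liese & Vajda, 2006). The unregularized case of Theorem 1 is thus essentially classical, and we do not claim it as new.

For restricted discriminators, prior work gives sufficient conditions. Liu et al. (2017) introduced strict adversarial divergences. Zhang et al. (2018) showed that very small unpenalized networks already separate distributions. Zhou et al. (2019) treated monotone concave activation functions with a penalty on the Lipschitz constant, and Terjék (2021) studied Lipschitz-regularized $f$-divergences. Closest to Theorem 1, Birrell et al. (2022) gave sufficient conditions for the divergence property of $(f,\Gamma)$-divergences, including versions with soft penalties. Their objectives are built from convex conjugates. We allow arbitrary continuous activation functions, and our condition is also necessary.

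Theorem 2 is in the spirit of the calibration bounds of Bartlett et al. (2006) and the optimal divergence inequalities of Agrawal & Horel (2021). For the Wasserstein loss with a one-side coupled penalty and bounded densities, Milne & Nachman (2022) proved a lower bound of the form $W+CW^2/\lambda$, where $W$ is the Wasserstein distance and $\lambda$ the penalty weight. They suggested convexification as a route to the two-side penalty. We obtain a bound of this form as a special case. The function $\sigma$ and the use of optimal one-dimensional profiles are borrowed from the theory of phase transitions (Modica & Mortola, 1977).

Finally, Petzka et al. (2018) and Mescheder et al. (2018) criticized two-side penalties on the grounds of critic regularity and training dynamics. Seward et al. (2018), who work with nonparametric critics, list WGAN-GP and DRAGAN as strict adversarial divergences. Theorem 4 identifies a different defect: at finite size, the objective itself can prefer a wrong distribution.

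## 3 Background

### 3.1 Distributions and discriminators

The data space $\mathcal X\subset\mathbb R^n$ is compact and convex, with nonempty interior and diameter $\rho$. The distributions $P,Q$ are Borel probability measures on $\mathcal X$. Their Wasserstein distance $W(P,Q)$ is the supremum of $\int\varphi\,d(P-Q)$ over 1-Lipschitz $\varphi$.

A function is *piecewise affine with at most $N$ pieces* if it is continuous and agrees at each point with one of $N$ fixed affine functions. The piecewise affine functions are exactly the ReLU networks (Arora et al., 2018). For a fixed ReLU, leaky ReLU or maxout architecture, $N$ is bounded independently of the weights.

### 3.2 Regularization approaches

A regularization approach has three ingredients.

- A Lipschitz bound $K\in(0,\infty]$. A finite $K$ is the usual idealization of spectral normalization (Miyato et al., 2018).
- A continuous penalty $R:[0,\infty)\to[0,\infty)$ with $R(k)=0$ for some finite $k\in[0,K]$.
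- A penalty distribution $\mu_{P,Q}$, of one of four types. The *coupled* type is the law of $(1-t)x+ty$ for independent $x\sim P$, $y\sim Q$, $t\sim U[0,1]$ (Gulrajani et al., 2017). The *local* type is the convolution of $P$ with a fixed centered isotropic Gaussian (Kodali et al., 2017). The R₁ and R₂ types are $P$ and $Q$ (Mescheder et al., 2018).

This covers all fourteen approaches considered by Dong & Yang (2019). By a *two-side penalty* we mean $R(r)=\lambda(r-k)^2$ with $\lambda,k>0$, of coupled or local type, with any $K\ge k$.

## 4 Theoretical Results

### 4.1 Regularized adversarial losses

Let $f,g:\mathbb R\to\mathbb R$ be continuous with $s^*=\sup(f+g)<\infty$. Let $\mathcal D$ be a class of Lipschitz functions on $\mathbb R^n$, each with constant at most $K$. Define

$$J(P,Q;D)=\int f(D)\,dP+\int g(D)\,dQ-\int R(|\nabla D|)\,d\mu_{P,Q},\qquad L(P,Q)=\sup_{D\in\mathcal D}J(P,Q;D).$$

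We set $J=-\infty$ unless $D$ is differentiable $\mu_{P,Q}$-almost everywhere.

We call $\mathcal D$ *rich* if it contains every piecewise affine function with Lipschitz constant at most $K$. We say that $\mathcal D$ has *bounded size* if, for some $N$, all its members are piecewise affine with at most $N$ pieces.

### 4.2 Desirable properties

We use the two properties introduced by Dong & Yang (2019).

**Property 1 (Weak).** $L(P,Q)\ge L(P,P)$ for all $P,Q$.

**Property 2 (Strong).** $L(P,Q)>L(P,P)$ for all $P\ne Q$.

### 4.3 The $\sigma$ and $\omega$ functions

Write

$$c=s^*-f-g\ge0,\qquad \xi=f-g,\qquad c_\delta=c+\delta .$$

With $M=(P+Q)/2$ and $\nu=(P-Q)/2$, we have for every $\delta\ge0$

$$J(P,Q;D)-s^*-\delta=\int\xi(D)\,d\nu-\int c_\delta(D)\,dM-\int R(|\nabla D|)\,d\mu_{P,Q}.\tag{1}$$

The discriminator thus gains by taking two values $a,b$ with $\xi(a)\ne\xi(b)$. It must also pass through the values in between. Passing slowly is expensive through $c_\delta$, and passing quickly is expensive through $R$. The best trade-off is

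$$\sigma(v)=\inf_{0<r\le K,\ r<\infty}\frac{v+R(r)}{r},\qquad v\ge0 .$$

This function is nonnegative, nondecreasing, concave and upper semicontinuous, hence continuous. Table 1 lists the common cases.

**Table 1.** The $\sigma$ functions of common regularization approaches.

| Approach | $R(r)$ | $K$ | $\sigma(v)$ |
|---|---|---|---|
| Unregularized | $0$ | $\infty$ | $0$ |
| Lipschitz constraint | $0$ | finite | $v/K$ |
| Two-side | $\lambda(r-k)^2$ | $\infty$ | $2\sqrt{\lambda v+\lambda^2k^2}-2\lambda k$ |
| One-side, quadratic | $\lambda(r-k)_+^2$ | $\infty$ | $2\sqrt{\lambda v+\lambda^2k^2}-2\lambda k$ |
| One-side, linear | $\lambda(r-k)_+$ | $\infty$ | $\min(v/k,\lambda)$ |
| R₁, R₂ | $\lambda r^2/2$ | $\infty$ | $\sqrt{2\lambda v}$ |

Comparing the cost of a transition with its gain, we define

$$\omega(\delta)=\inf_{a<b,\ \xi(a)\ne\xi(b)}\ \frac{2\rho\max\{c_\delta(a),c_\delta(b)\}+2\int_a^b\sigma(c_\delta(y))\,dy}{|\xi(b)-\xi(a)|},\tag{2}$$

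with $\inf\emptyset=\infty$.

### 4.4 A necessary and sufficient condition

Our first two theorems answer Question 1. The proofs are given in Appendix A.

**Theorem 1 (Exact condition for a well-behaved loss).** *Let $\mathcal D$ be rich. Then $L(P,P)=s^*$ for all $P$, and Property 1 holds. Property 2 holds if and only if $\omega(0)=0$.*

**Theorem 2 (Optimal Wasserstein bound).** *Let $\mathcal D$ be rich and $0\le\delta<\infty$. Then*

$$\kappa\min\{1,\omega(\delta)\}\ \le\ \sup\{W(P,Q):L(P,Q)\le s^*+\delta\}\ \le\ \omega(\delta).$$

*The constant $\kappa>0$ depends only on $\mathcal X$ and on the rule $(P,Q)\mapsto\mu_{P,Q}$. It does not depend on $f$, $g$, $R$, $K$ or $\delta$.*

In particular, whether a loss is well-behaved does not depend on which of the four penalty distributions is used. For concave losses, the condition becomes a derivative test.

**Corollary 1 (Derivative test).** *Let $\mathcal D$ be rich and $\sigma(0)=0$. Property 2 holds if, at some maximizer of $f+g$, either the left derivatives or the right derivatives exist and satisfy $f'=-g'\ne0$. If $f$ and $g$ are concave and $f+g$ attains its maximum, this condition is also necessary.*

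All fourteen approaches have $\sigma(0)=0$. Corollary 1 therefore extends Theorem 5 of Dong & Yang (2019) to each of them, and removes its hypothesis that $f=g$ at the maximizer.

### 4.5 Analyzing adversarial losses by the $\omega$ function

*The function $\psi$ cannot decide the regularized problem.* Let

$$f+g=-2-\cos^2y,\qquad f-g=3\sin y-\sin^3y.$$

Then $\psi(\gamma)=|2\gamma-1|-1$, exactly as for the hinge loss, and without regularization $\omega(0)=0$. However, $|\xi'|=3|\cos y|^3\le3c$, and $\sigma(c)\ge\sigma(1)c$ by concavity. Hence $\omega(0)\ge2\sigma(1)/3$. This loss fails under all thirteen regularizers, while the hinge loss passes under all of them.

*The regularizers are not equivalent.* Let $f+g=-y^4$ and $f-g=y^3$. Under a Lipschitz constraint or a penalty with $k>0$, we have $\sigma(v)=O(v)$. Taking $a=0$ and $b\downarrow0$ gives $\omega(0)=0$. Under R₁ or R₂, we have $\int_a^b\sigma(c)=\sqrt{2\lambda}\,(b^3-a^3)/3$, so $\omega(0)>0$ for every $\lambda>0$.

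*The constant in the upper bound cannot be reduced.* The Wasserstein loss has $c=0$ and $\xi=2y$, so $\omega=\sigma$. Under a Lipschitz constraint, Theorem 2 reads $W\le L/K$, which is an equality. Under a two-side penalty, it reads $L\ge kW+W^2/(4\lambda)$, for arbitrary $P$ and $Q$.

### 4.6 Discriminators of fixed size

We now turn to Question 2. If $R(0)=0$ and $\mathcal D$ contains the constants, Property 1 is immediate from (1). A two-side penalty instead charges constant functions. The discriminator can avoid the charge by oscillating, but a network of fixed size cannot oscillate with arbitrarily small amplitude. This is harmless if $f+g$ is flat at its maximum.

**Theorem 3 (Sufficient condition at fixed size).** *Let $R(k)=0$ with $k>0$. Suppose that $f+g=s^*$ on a closed interval of length $2kh_0$ on which $\xi$ is not constant. If $\mathcal D$ contains all $k$-Lipschitz ReLU networks with one hidden layer of width $\lceil\rho/h_0\rceil+3$, then Property 2 holds.*

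A *tent* is a function $x\mapsto k|x_1-a|+b$ with $a,b\in\mathbb R$. It needs only two ReLU units.

**Theorem 4 (Failure at every fixed size).** *Consider a two-side penalty, and let $\mathcal D$ have bounded size and contain the tents. Let $f,g$ be concave, and let $f+g$ have a unique maximizer $y^*$. Suppose that there are no $\alpha\in[0,1]$ and $\varepsilon>0$ for which*

$$\alpha g(y^*+t)+(1-\alpha)g(y^*-t)\tag{3}$$

*is constant in $t\in(0,\varepsilon)$; this holds, for example, if $g$ is strictly concave. Then there are $P,Q$ with $L(P,Q)<L(P,P)$.*

**Theorem 5 (Exact condition at fixed size).** *Consider a two-side penalty, a concave $f$, and $g(y)=f(-y)$. Property 2 holds for some class of bounded size containing the tents if and only if $f$ is affine and nonconstant on a neighborhood of $0$.*

Table 2 applies these results to the six minimax losses of Dong & Yang (2019).

**Table 2.** Adversarial losses under a two-side penalty, for any $\lambda,k>0$.

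| Loss | $f$ | $g$ | Maximizers of $f+g$ | Rich class | Large fixed ReLU architecture |
|---|---|---|---|---|---|
| Classic | $-\log(1+e^{-y})$ | $-\log(1+e^{y})$ | $\{0\}$ | Property 2 | Property 1 fails |
| Least squares | $-(1-y)^2$ | $-y^2$ | $\{1/2\}$ | Property 2 | Property 1 fails |
| Wasserstein | $y$ | $-y$ | $\mathbb R$ | Property 2 | Property 2 |
| Hinge | $\min(0,y-1)$ | $\min(0,-1-y)$ | $[-1,1]$ | Property 2 | Property 2 |
| Absolute | $-\lvert1-y\rvert$ | $-\lvert y\rvert$ | $[0,1]$ | Property 2 | Property 2 |
| Asymmetric | $-\lvert y\rvert$ | $-y$ | $(-\infty,0]$ | Property 2 | Property 2 |

### 4.7 Limitations of the theoretical results

Our results concern the population minimax value, with the penalty included in that value as in Liu et al. (2017). They do not address training dynamics or nonsaturating generator losses. We model spectral normalization by a Lipschitz bound, although spectrally normalized ReLU networks do not form a rich class (Anil et al., 2019). The fixed-size results concern piecewise affine networks, and they give an exact condition only for symmetric concave losses. Finally, Theorem 4 does not estimate the size of the gap $L(P,P)-L(P,Q)$.

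## 5 Conclusion

For rich discriminator classes, we determined exactly when a regularized adversarial loss is well-behaved, and how strongly it controls the Wasserstein distance. Both answers are given by the function $\omega$. For networks of fixed size under a two-side penalty, a symmetric concave loss must in addition be affine near zero. This separates the hinge and Wasserstein losses from the classic and least squares losses, all of which are well-behaved when the discriminator is unrestricted.

## A Proofs of Theorems

### A.1 Proofs of Theorems 1 and 2

**Lemma 1.** *Let $\mu$ be a probability measure on $\mathbb R^n$ and $\varepsilon>0$. There is a piecewise affine 1-Lipschitz function $\varphi$ such that $\varphi(\mathcal X)\subset[0,\rho]$, $\int\varphi\,d(P-Q)\ge W(P,Q)-\varepsilon$, and $\varphi$ is differentiable with $|\nabla\varphi|=1$ at $\mu$-almost every point.*

*Proof.* Let $\varphi_0$ be a 1-Lipschitz function attaining $W(P,Q)$ up to $\varepsilon/2$. Take finite nets $\{x^i\}$ of $\mathcal X$ and $\{u^j\}$ of the unit sphere, and put

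$$\varphi(x)=\min_i\max_j\big[\varphi_0(x^i)+\langle u^j,x-x^i\rangle+e_{ij}\big].$$

For fine nets and small $e_{ij}$, we have $|\varphi-\varphi_0|\le\varepsilon/4$ on $\mathcal X$. Choose the $e_{ij}$ one at a time so that any two of these affine functions agree only on a $\mu$-null set. This excludes countably many values at each choice. Outside these null sets, $\varphi$ is locally affine with unit gradient. Finally, subtract $\min_{\mathcal X}\varphi$. ∎

**The weak property.** Fix $P,Q$, and take $\varphi$ from Lemma 1 with $\mu=\mu_{P,Q}$. Let $\theta:\mathbb R\to\mathbb R$ be piecewise affine with $|\theta'|\le K$, and put

$$D_t=\theta(\varphi-t)\in\mathcal D .$$

The law of $\varphi$ under $\mu$ has countably many atoms. So for all but countably many $t$, the function $D_t$ is differentiable $\mu$-almost everywhere, with $|\nabla D_t|=|\theta'(\varphi-t)|$.

Given $a\in\mathbb R$, let $\theta$ be a zigzag with slopes $\pm k$ that stays arbitrarily close to $a$ on $[-\rho,\rho]$. If $k=0$, it is the constant $a$. For almost every $t\in[0,\rho]$, the penalty of $D_t$ vanishes and $J(P,Q;D_t)$ is arbitrarily close to $f(a)+g(a)$. Hence $L(P,Q)\ge s^*$. By (1), $L(P,P)\le s^*$. Thus $L(P,P)=s^*$ and Property 1 holds.

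**The upper bound.** Suppose that $L(P,Q)\le s^*+\delta$. Fix $\varepsilon>0$ and $a,b$, in either order, with $\xi(b)>\xi(a)$. Put $S=|\int_a^b\sigma(c_\delta)|$.

Partition the interval between $a$ and $b$ into short intervals $I$. Traverse each $I$ at a speed $r\le K$ that nearly minimizes $(\max_Ic_\delta+R(r))/r$. The upper Riemann sums of the continuous function $\sigma\circ c_\delta$ converge to $S$. We thus obtain a piecewise affine path $\theta:[0,\ell]\to\mathbb R$ from $a$ to $b$ with

$$\int_0^\ell\big[c_\delta(\theta)+R(|\theta'|)\big]\le S+\varepsilon.\tag{4}$$

Extend $\theta$ to $\mathbb R$ with finitely many pieces of slope $\pm k$. Do this so that $c(\theta)$ and $\xi(\theta)$ stay within $\varepsilon$ of $c(a)$ and $\xi(a)$ on $[-\rho,0]$, and within $\varepsilon$ of $c(b)$ and $\xi(b)$ on $[\ell,\ell+\rho]$.

We now average over the position $t\in[-\ell,\rho]$ of the transition. For $x\in\mathcal X$, the argument $\varphi(x)-t$ sweeps $[\varphi(x)-\rho,\varphi(x)+\ell]$. Hence, for $\chi\in\{\xi,c_\delta\}$,

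$$\left|\int_{-\ell}^{\rho}\chi(D_t(x))\,dt-(\rho-\varphi(x))\chi(a)-\varphi(x)\chi(b)-\int_0^\ell\chi(\theta)\right|\le\rho\varepsilon.\tag{5}$$

Since $R(k)=0$, we also have for every $x\in\mathbb R^n$

$$\int_{-\ell}^\rho R(|\theta'(\varphi(x)-t)|)\,dt\le\int_0^\ell R(|\theta'|).\tag{6}$$

For $D=D_t$, the right side of (1) is nonpositive for almost every $t$. Integrate it over $t$. Since $\nu$ has mass zero, the terms of (5) that do not depend on $x$ disappear from the $\nu$-integral. By (4)–(6),

$$(\xi(b)-\xi(a))\,\frac{W(P,Q)-\varepsilon}{2}\le\rho\max\{c_\delta(a),c_\delta(b)\}+S+(1+2\rho)\varepsilon .$$

Letting $\varepsilon\to0$ and optimizing over $a,b$ gives $W(P,Q)\le\omega(\delta)$.

**The lower bound.** Let $U$ be uniform on $\mathcal X$. Fix a closed axis-parallel cube $B$ of side $2h$ in the interior of $\mathcal X$, and split it into halves $B_-$ and $B_+=B_-+he_1$.

There is $\beta>0$ such that, whenever $P,Q\ge U/2$, both $U$ and $\mu_{P,Q}$ dominate $\beta\mathbf 1_B\,dx$. This is clear for the R₁, R₂ and local types. For the coupled type, choose $t_0\in(0,1)$ with $(z-ty)/(1-t)\in\mathcal X$ for all $z\in B$, $y\in\mathcal X$ and $t\le t_0$. Conditionally on such $t$ and $y$, the law of $(1-t)x+ty$ dominates $(2|\mathcal X|)^{-1}\mathbf 1_B\,dx$, which proves the claim.

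Put $w=\min\{1,\omega(\delta)\}$ and $\tau=\beta/(2(1+\rho+h))$, and define

$$\nu=\tau w(\mathbf 1_{B_+}-\mathbf 1_{B_-})\,dx,\qquad P=U+\nu,\qquad Q=U-\nu .$$

Then $P,Q\ge U/2$. Testing with $x_1$ gives $W(P,Q)\ge\kappa w$, where $\kappa=2\tau h|B_-|$.

It remains to show that $L(P,Q)\le s^*+\delta$. By (2), all $a,b\in\mathbb R$ satisfy

$$w|\xi(b)-\xi(a)|\le2\rho\,(c_\delta(a)+c_\delta(b))+2\Big|\int_a^b\sigma(c_\delta)\Big| .$$

For $D\in\mathcal D$, apply this with $a=D(x)$ and $b=D(x+he_1)$, and integrate over $x\in B_-$. Use the chain rule along the segment, and then the inequality $\sigma(v)r\le v+R(r)$ for $0\le r\le K$. We get

$$\begin{aligned}\int\xi(D)\,d\nu&\le2\tau\rho\int_Bc_\delta(D)\,dx+2\tau h\int_B\sigma(c_\delta(D))\,|\nabla D|\,dx\\&\le\beta\int_B\big[c_\delta(D)+R(|\nabla D|)\big]dx .\end{aligned}$$

By (1) and the choice of $\beta$, we have $J(P,Q;D)\le s^*+\delta$. This proves Theorem 2.

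Finally, take $\delta=0$. Theorem 2 shows that a pair $P\ne Q$ with $L(P,Q)=s^*$ exists exactly when $\omega(0)>0$. This completes the proof of Theorem 1. ∎

### A.2 Proof of Corollary 1

Suppose that the derivative condition holds at $y^*$. In (2), use the endpoints $y^*$ and $y^*\pm t$, on the given side. As $t\downarrow0$, the numerator is $o(t)$ and the denominator is asymptotic to $2|f'|t$. Hence $\omega(0)=0$.

Conversely, let $f,g$ be concave and suppose that the condition fails. On the interval of maximizers of $f+g$, both functions are affine, and hence constant. Let $y^*$ be a finite endpoint of this interval, and let $y$ lie beyond it. There are two cases.

- The outward derivative of $f+g$ is negative. Then $c(y)\ge m|y-y^*|$ for some $m>0$.
- The outward derivatives of $f$ and $g$ both vanish. Then $f(y)\le f(y^*)$ and $g(y)\le g(y^*)$.

In both cases, concavity bounds $f(y)-f(y^*)$ and $g(y)-g(y^*)$ above by a multiple of $c(y)$. Their sum is $-c(y)$, so their absolute values are bounded in the same way. Thus $|\xi-\xi_0|\le Cc$ on $\mathbb R$, where $\xi_0$ is the value of $\xi$ on the maximizers. This gives $\omega(0)>0$. ∎

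### A.3 Proof of Theorem 3

Let $y_0$ be the midpoint of the interval. Let $T$ be the triangular wave with period $4$, slopes $\pm1$ and range $[-1,1]$. For a unit vector $u$, $h\in[h_0/2,h_0]$ and $t\in\mathbb R$, put

$$D_t(x)=y_0+kh\,T(\langle u,x\rangle/h-t),\qquad x\in\mathcal X .$$

At most $\rho/h_0+1$ kink hyperplanes meet $\mathcal X$. Extend $D_t$ to $\mathbb R^n$ with no further kinks. It is represented by one ReLU unit per kink and two for the linear part, so $D_t\in\mathcal D$.

We have $c(D_t)=0$ on $\mathcal X$, and $|\nabla D_t|=k$ off the kinks. For all but countably many $t$, therefore,

$$J(P,Q;D_t)-s^*=F(t):=\int\xi(D_t)\,d\nu .$$

The function $F$ is continuous and periodic. Its mean is zero because $\nu$ has mass zero. Thus $L(P,Q)\ge s^*=L(P,P)$, and equality forces $F\equiv0$ for all $u$ and $h$.

Assume equality, and put $q_h(t)=\xi(y_0+khT(t))$. Since $q_{h_0}$ is not constant, it has a nonzero Fourier coefficient of some index $j\ne0$. The same coefficient of $q_h$ is nonzero for $h$ near $h_0$. Now

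$$0=\int_0^4F(t)e^{i\pi jt/2}\,dt=\int_0^4q_h(t)e^{-i\pi jt/2}\,dt\cdot\int e^{i\pi j\langle u,x\rangle/(2h)}\,d\nu(x).$$

So the Fourier transform of $\nu$ vanishes on an open spherical shell. It is real analytic because $\nu$ has compact support. Hence $\nu=0$, that is, $P=Q$. ∎

### A.4 Proof of Theorem 4

We build $P$ in two layers. The first forces good discriminators to have slope $k$. The second leaves them only two possible shapes on a small box. We then perturb the distribution on that box in a direction that lowers the objective for both shapes.

After translating and rescaling, we may assume that $y^*=0$ and $[-1,1]^n\subset\mathcal X$. This changes only $k$, $K$, $\lambda$ and the Gaussian variance. The function $c$ is convex with a unique zero, so it is strictly monotone on each side of $0$ and grows at least linearly. Concave functions lie below affine functions, and $g=s^*-c-f$. Hence

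$$|y|+|g(y)|\le C(1+c(y)).\tag{7}$$

Here and below, $C$ denotes a finite constant that may change from line to line.

**Step 1: Comparing penalty distributions.** Let $P_0$ be uniform on the two faces $\{\pm1\}\times[-1,1]^{n-1}$, and put $\mu_0=\mu_{P_0,P_0}$. Let $B=[-1,1]\times[-\frac12,\frac12]^{n-1}$, and let $V$ be the probability measure on $B$ with density $1-|x_1|$. We claim that

$$\mathbf 1_B\,dx+\mu_{P_0,V}+\mu_{V,P_0}+\mu_{V,V}\le C\mu_0.\tag{8}$$

*Local type.* Fix $z\in\mathbb R^n$ and $x\in B$. The points $x'$ with $\langle z,x'\rangle\ge\langle z,x\rangle$ have $P_0$-mass at least $4^{-n}$. Those on the faces satisfy $|z-x'|^2\le|z-x|^2+n$. So the Gaussian density at $z-x$ is at most $C$ times the density of $\mu_0$ at $z$. The latter density is positive and continuous, and (8) follows.

*Coupled type.* Let

$$\Omega=\{z:\ |z_1|\le1,\ \ 1-|z_i|\ge(1-|z_1|)/4\text{ for all }i\ge2\}\supset B .$$

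Under $\mu_0$, the two endpoints lie on opposite faces with probability $\frac12$. In that case $z_1$ is uniform. Given $z_1$, the other coordinates are independent copies of $(1-\tau)Z+\tau Z'$, where $\tau=(1-|z_1|)/2$ and $Z,Z'$ are independent and uniform on $[-1,1]$. Restricting to $Z'\ge\frac12$ shows that this variable has density at least $\frac18$ on $[0,1-\tau/2]$. By symmetry, the same holds on the reflected interval. Thus $\mu_0$ dominates a positive multiple of Lebesgue measure on $\Omega$.

It remains to show that $\mu_{V,V}$ and $\mu_{P_0,V}=\mu_{V,P_0}$ are supported in $\Omega$ and have bounded densities. The first is supported in $B$. For the second, let $z=(1-t)x+ty$ with $x$ on a face and $y\in B$. Then $1-|z_1|\le2t$, and $1-|z_i|\ge t/2$ for $i\ge2$, so $z\in\Omega$.

Whenever an endpoint with law $V$ has weight at least $\frac12$, conditioning on $t$ and on the other endpoint gives a density at most $2^n$. The only other case is $x\sim P_0$ and $t<\frac12$. Condition on $y$ and on the face of $x$. The map $(t,x_2,\dots,x_n)\mapsto z$ is injective, with Jacobian

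$$|y_1-x_1|(1-t)^{n-1}\ge2^{-n}(1-|y_1|).$$

Since $(1-|y_1|)^{-1}$ is $V$-integrable, this part also has bounded density. This proves (8).

**Step 2: Limits of discriminators.** Put

$$A(D)=\int c(D)\,dP_0+\int R(|\nabla D|)\,d\mu_0,$$

with $A(D)=\infty$ unless $D$ is differentiable $\mu_0$-almost everywhere. Call a sequence $D_j\in\mathcal D$ *cheap* if $A(D_j)\to0$ and $\int c(D_j)\,dV$ is bounded. The tent $k(|x_1|-1)$ has $A=0$, so cheap sequences exist.

We claim that every cheap sequence has a subsequence with a *limit* $(E,m)$ in the following sense. For some finite union $H$ of hyperplanes:

1. $D_j\to E$ locally uniformly on $\operatorname{int}B\setminus H$, and $c(D_j)V\to m$ weakly as finite measures on $B$. In particular, $m=c(E)V$ on $\operatorname{int}B\setminus H$.
2. $E$ is continuous on $B$, and is affine with gradient norm $k$ on each component of $\operatorname{int}B\setminus H$.
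3. $E=0$ on $B\cap\{x_1=1\}$.

By (8), the gradients $\nabla D_j$ are bounded in $L^2(B)$. By (7), $\int|D_j|\,dV$ is bounded. The Poincaré inequality then bounds $D_j$ in $H^1(B)$. Pass to a subsequence along which $D_j$ converges weakly in $H^1(B)$ to some $E$, and $c(D_j)V$ converges weakly to some $m$.

Two distinct pieces of $D_j$ agree on a hyperplane or nowhere. At most $N^2$ such hyperplanes meet $B$. Pass to a subsequence along which their number is constant and they converge, and let $H$ be the union of their limits. On any closed ball in $\operatorname{int}B\setminus H$, the function $D_j$ is affine for large $j$. The convergence is therefore uniform on that ball, and $A(D_j)\to0$ forces the gradient norm of the limit to be $k$. Since $E\in H^1(B)$ has bounded gradient, it has a Lipschitz representative. This proves items 1 and 2.

Finally, $\int c(D_j)\,dP_0\to0$ implies $D_j\to0$ in $L^1(P_0)$. The trace map is weakly continuous on $H^1(B)$, which gives item 3.

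**Step 3: Selecting the limit measure.** For strictly positive $p\in C(B)$, let

$$F(p)=\inf\Big\{\int p\,dm:\ (E,m)\text{ is a limit of a cheap sequence}\Big\}.$$

This function is finite, nonnegative and concave on an open cone, hence continuous. We use Mazur's theorem: a continuous convex function on an open convex subset of a separable Banach space is Gâteaux differentiable on a dense set (Phelps, 1993, Theorem 1.20).

Choose a point $p$ at which $F$ is Gâteaux differentiable. By homogeneity, we may assume that $P_1=pV$ is a probability measure. Put $F_0=F(p)$.

A diagonal argument gives a cheap sequence with $\int c(D_j)\,dP_1\to F_0$. By Step 2, the infimum is attained. We call a limit attaining it a *minimizer*. The measure of any minimizer is a supergradient of $F$ at $p$, so all minimizers have the same measure $m$. They also have the same function $c(E)$, since this is the continuous density, relative to $V$, of the absolutely continuous part of $m$.

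**Step 4: Choosing a perturbation.** Fix a minimizer $(E_0,m)$ and its set $H$. There is an open box $G=(1-\varepsilon,1)\times G'$ in $\operatorname{int}B\setminus H$. On $G$, the measure $m$ is absolutely continuous. By items 2 and 3, $E_0$ equals on $G$ one of the two functions

$$E_\pm(x)=\pm k(1-x_1).$$

Any minimizer $E$ has $c(E)=c(E_0)>0$ on $G$, so it has constant sign there. By the strict monotonicity of $c$ on each side of $0$, this sign determines $E|_G$. If some minimizer has the sign opposite to that of $E_0$, apply items 2 and 3 to it and shrink $G$ to a smaller box of the same form. Now every minimizer equals $E_+$ or $E_-$ on $G$.

Consider the signed measures $\zeta=vV$ with $v\in C_c(G)$ and $\zeta(G)=0$. The vectors $\big(\int g(E_+)\,d\zeta,\int g(E_-)\,d\zeta\big)$ form a linear subspace of $\mathbb R^2$. If this subspace missed the open negative quadrant, it would be orthogonal to some $(\alpha,1-\alpha)$ with $\alpha\in[0,1]$. Then $\alpha g(E_+)+(1-\alpha)g(E_-)$ would be constant on $G$, contrary to the hypothesis on (3). We can therefore fix $\zeta$ such that

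$$\int g(E)\,d\zeta\le-1\quad\text{for every minimizer }E.\tag{9}$$

**Step 5: Comparing the losses.** For small $\eta>0$, define the probability measures

$$P=(1-\eta)P_0+\eta P_1,\qquad Q=P+\eta^2\zeta .$$

The constants below do not depend on $\eta$. The penalty distribution is the image of $P\otimes Q$ under a fixed Markov kernel. Since $P_1$ and $|\zeta|$ are at most $CV$, (8) gives

$$(1-\eta)^2\mu_0\le\mu_{P,P}\le C\mu_0,\qquad|\mu_{P,Q}-\mu_{P,P}|\le C\eta^2\mu_0.\tag{10}$$

In particular, for small $\eta$ these three measures have the same null sets. Testing with the cheap sequence from Step 3 gives $s^*\ge L(P,P)\ge s^*-\eta F_0$.

Suppose that Property 1 holds. Then there is $D_\eta\in\mathcal D$ with $J(P,Q;D_\eta)\ge L(P,P)-\eta^3$. Write $A_\eta=A(D_\eta)$ and $I_\eta=\int c(D_\eta)\,dP_1$, both of which are finite. By (10),

$$L(P,P)-\eta^3\le J(P,P;D_\eta)+\eta^2\Big[\int g(D_\eta)\,d\zeta+CA_\eta\Big].\tag{11}$$

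We have $J(P,P;D_\eta)\le s^*-(1-\eta)^2A_\eta-\eta I_\eta$. By (7), we also have $\int g(D_\eta)\,d\zeta\le C(1+I_\eta)$. For small $\eta$, (11) therefore yields

$$\tfrac12A_\eta+(\eta-C\eta^2)I_\eta\le\eta F_0+C\eta^2 .$$

Thus $A_\eta\to0$ and $\limsup I_\eta\le F_0$. Along some sequence $\eta\to0$, the functions $D_\eta$ form a cheap sequence whose limit $(E,m)$ is a minimizer. Let $H'$ be its union of hyperplanes.

Let $Z_r$ be the compact set of points of $\operatorname{supp}\zeta$ at distance at most $r$ from $H'$. On $\operatorname{supp}\zeta\setminus Z_r$, we have $g(D_\eta)\to g(E)$ uniformly. On $Z_r$, (7) and weak convergence give

$$\limsup_{\eta\to0}\int_{Z_r}|g(D_\eta)|\,d|\zeta|\le C\,(V+m)(Z_r).$$

The right side tends to zero with $r$, because $m$ is absolutely continuous on $G$. Hence $\int g(D_\eta)\,d\zeta\to\int g(E)\,d\zeta$, and this limit is at most $-1$ by (9).

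Finally, insert $J(P,P;D_\eta)\le L(P,P)$ into (11). We obtain $-\eta^3\le\eta^2(-1+o(1))$, a contradiction. ∎

### A.5 Proof of Theorem 5

The function $f+g$ is even and concave, so its maximizers form a symmetric interval containing $0$. This interval is nondegenerate exactly when $f$ is affine near $0$.

If $f$ is affine and nonconstant near $0$, Theorem 3 applies to the class of $k$-Lipschitz networks of the stated width. This class has bounded size and contains the tents.

Otherwise, let $\mathcal D$ be any class of bounded size containing the tents. We distinguish two cases.

*Case 1: $f'(0)$ exists and is nonzero.* Then $f$ is not affine near $0$, so $0$ is the unique maximizer. If (3) were constant on $(0,\varepsilon)$, differentiating at $t=0$ would give $\alpha=\frac12$. Then $f+g$ would be constant near $0$, which is impossible. By Theorem 4, even Property 1 fails.

*Case 2: $f'(0)=0$, or $f$ has a kink at $0$.* In the first situation, $f\le f(0)$. In the second, $c(y)\ge m|y|$ for some $m>0$. In both, concavity gives $f(y)-f(0)\le Cc(y)$ for all $y$. Now $\xi=2(f-f(0))+c$, the function $\xi$ is odd, and $c$ is even. Hence $|\xi|\le C'c$ for some $C'\ge1$.

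In the coordinates of Section A.4, take $P=P_0$ and $Q=(1+x_1/C')P_0\ne P$. Then $|\nu|\le M/C'$, so (1) gives $L(P,Q)\le s^*$. The tent $k(|x_1|-1)$ gives $L(P,P)=s^*$. Thus Property 2 fails. ∎
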